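# Restricting the Convex Potentials Can Make the 2-Wasserstein Distance Harder to Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taghvaei and Jalali approximate the 2-Wasserstein distance by restricting its dual problem to input-convex neural networks, partly to improve generalization. We prove minimax lower bounds for estimating the squared restricted distance from $N$ samples of distributions on the unit ball of $\mathbb R^d$. If the weights are unbounded and $d\ge3$, no estimator is uniformly consistent for sufficiently wide networks of any fixed depth. With one hidden layer, three ReLU neurons force a worst-case error of $1/8$ for every $N$. With unlimited width, the minimax risk converges to exactly half the worst approximation error of the class on a hyperplane.

We then determine, up to logarithms, what two remedies achieve for one hidden layer of unlimited width. For $d\ge4$, a small fixed lower bound on the covariance gives the rate $N^{-2/(d+1)}$, which is slower than the rate for the exact squared distance. For $d\ge 3$, a bound $K$ on the total weight, with $56\le K\le N$, gives the rate $\sqrt{K/N}$ in place of the Rademacher bound $K/\sqrt N$.

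## 1 Introduction

Wasserstein distances serve as loss functions throughout machine learning, but they are costly to compute and slow to converge under sampling. A common response is to optimize the Kantorovich dual over a smaller class of functions. One expects a tradeoff: the smaller class discriminates less well, but its value is easier to learn from data [2, 22].

For the quadratic cost, Taghvaei and Jalali [21] restrict the Brenier potential to a class $\mathcal F$ of convex functions, chiefly input-convex neural networks (ICNNs) [1]. This defines an approximate distance $W_{2,\mathcal F}$. An attraction of their approach is that the weights need only sign constraints, whereas the $W_1$ dual needs a Lipschitz bound. Their strongest structural results hold when $\mathcal F$ is a convex cone.

Their generalization theorem, however, involves the Rademacher complexity of $\mathcal F$, which is infinite for network cones. This could be an artifact of the proof. The cone of all convex functions also has infinite Rademacher complexity, and it yields $W_2^2$, which can be estimated at a uniform rate on the unit ball [11]. We show that the generalization theorem has no extension to network cones, whatever estimator is used.

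### 1.1 This Paper

**Methodology.** We move a distribution slightly out of a hyperplane, so that the new coordinate records its optimal potential. A shallow network can read this coordinate and recover the exact distance. A contamination too rare to appear in the sample then cancels the gain (Section 2).

**Theoretical Properties.** Without weight bounds, uniform estimation is impossible for sufficiently wide ICNNs of fixed depth when $d\ge3$ (Section 3.1). For a general family of cones we identify the limit of the minimax risk (Section 3.2). For one hidden layer, we prove bounds that match up to logarithms under a covariance condition (Section 3.3) and under a weight bound (Section 3.4).

**Practical Implications.** Section 4 discusses the constraints that restore generalization and the scope of the results. Section 5 reviews earlier work. The proofs are in the appendices.

### 1.2 Background on Optimal Transport Theory

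Let $d\ge2$, let $\mathbb B$ be the closed unit ball of $\mathbb R^d$, and let $\mathcal P$ be the set of probability measures on $\mathbb B$. We write $\mu f=\int f\,d\mu$ and $q(x)=\frac12|x|^2$. The mean of $\mu$ is $m_\mu$, and the empirical measure of $N$ independent samples is $\mu^{(N)}$. The conjugate of $f$ is $f^\star(y)=\sup_x\langle x,y\rangle-f(x)$.

With $\Pi(\mu,\nu)$ the set of couplings, put

$$V(\mu,\nu)=\max_{\pi\in\Pi(\mu,\nu)}\int\langle x,y\rangle\,d\pi,\qquad V_{\mathcal F}(\mu,\nu)=\inf_{f\in\mathcal F}\ \mu f+\nu f^\star .$$

In the normalization of [21],

$$W_2^2(\mu,\nu)=\mu q+\nu q-V(\mu,\nu),\qquad W_{2,\mathcal F}^2(\mu,\nu)=\mu q+\nu q-V_{\mathcal F}(\mu,\nu).$$

The *approximation error* is $\Gamma_{\mathcal F}=W_2^2-W^2_{2,\mathcal F}=V_{\mathcal F}-V\ge0$. By Kantorovich duality, it vanishes when $\mathcal F$ contains all finite convex functions.

For $\mathcal Q\subseteq\mathcal P$, the minimax risk and the worst-case generalization error are

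$$\mathsf R_N(\mathcal F,\mathcal Q)=\inf_{\widehat W}\ \sup_{\mu\in\mathcal Q,\,\nu\in\mathcal P}\mathbb E\big|\widehat W-W_{2,\mathcal F}^2(\mu,\nu)\big|,$$

$$\mathsf G_N(\mathcal F,\mathcal Q)=\sup_{\mu\in\mathcal Q,\,\nu\in\mathcal P}\mathbb E\big|W_{2,\mathcal F}^2(\mu^{(N)},\nu^{(N)})-W_{2,\mathcal F}^2(\mu,\nu)\big|.$$

Here $\widehat W$ is any estimator based on $N$ samples from each distribution, and the suprema run over pairs with finite $V_{\mathcal F}$. We omit $\mathcal Q$ when it equals $\mathcal P$.

## 2 Lower Bound Methodology

**Input-convex Neural Networks.** Let $\mathcal N_0$ be the set of affine functions, and let

$$\mathcal N_L=\Big\{\ell+\sum_{i=1}^m(g_i)_+\ :\ m\ge0,\ \ell\in\mathcal N_0,\ g_i\in\mathcal N_{L-1}\Big\}.$$

This is the cone of ReLU ICNNs with $L$ hidden layers and arbitrary widths. Let $\overline{\mathcal N}_L$ be its closure under locally uniform convergence. Every finite convex nondecreasing activation is a locally uniform limit of functions $c+\sum_jw_j(t-b_j)_+$ with $w_j\ge0$. Hence $\overline{\mathcal N}_L$ contains every ICNN with $L$ layers of such activations.

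A class of finite convex functions *has width at least $m$* if it contains one of the two families

$$\Big\{\ell_0+\sum_{i=1}^m(\ell_i)_+:\ \ell_i\in\mathcal N_0\Big\},\qquad\Big\{\sum_{i=0}^m(\ell_i)_+^2:\ \ell_i\in\mathcal N_0\Big\}.$$

An *admissible cone* is a convex cone of finite convex functions that contains $\mathcal N_1$ and is closed under $f\mapsto f\circ A$ for every affine map $A:\mathbb R^d\to\mathbb R^d$. Examples are $\mathcal N_L$ and $\overline{\mathcal N}_L$ for $L\ge1$, and the cone of all finite convex functions.

**Lifting a Flat Distribution.** Let $H=\{x_d=0\}$. Suppose that $\mu$ and $\nu=\sum_{i=1}^m p_i\delta_{y_i}$ are supported in $H$. Duality provides affine functions $\ell_i=\langle y_i,\cdot\rangle-b_i$ such that

$$V(\mu,\nu)=\mu g+\sum_ip_ib_i,\qquad g=\max_i\ell_i .$$

Let $X\sim\mu$, $\tau>0$ and $\eta\in(0,1)$. Define

$$\mu_0=\operatorname{Law}\big(X+\tau g(X)e_d\big),\quad \rho=\operatorname{Law}\Big(X-\tau\tfrac{1-\eta}{\eta}g(X)e_d\Big),\quad \mu_1=(1-\eta)\mu_0+\eta\rho. \tag{2.1}$$

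The shallow network

$$f_\tau(x)=\frac{x_d}\tau+\sum_{i=1}^m\Big(\ell_i(x)-\frac{x_d}\tau\Big)_+ \tag{2.2}$$

satisfies $f_\tau\ge g$ everywhere, with equality on the support of $\mu_0$. In particular, $f_\tau^\star(y_i)\le b_i$.

Under $\mu_1$, the vertical displacement has conditional mean zero given $X$. Jensen's inequality gives $\mu_1f\ge\mu f$ for every convex $f$. Therefore, if $f_\tau\in\mathcal F$,

$$V_{\mathcal F}(\mu_0,\nu)\le V(\mu,\nu),\qquad V_{\mathcal F}(\mu_1,\nu)\ge V_{\mathcal F}(\mu,\nu). \tag{2.3}$$

The whole approximation error thus separates two distributions at total variation distance at most $\eta$. Appendix B.1 completes the proof of the following statement.

**Proposition 2.1.** *Let $\mathcal F$ have width at least $m$. Let $\mu,\nu\in\mathcal P$ be supported in $H$, with the support of $\mu$ in the interior of $\mathbb B$ and with $\nu$ having at most $m$ atoms. For all $\eta,\epsilon\in(0,1)$ and all sufficiently small $\tau$, the measures (2.1) belong to $\mathcal P$ and*

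$$W_{2,\mathcal F}^2(\mu_0,\nu)-W_{2,\mathcal F}^2(\mu_1,\nu)\ \ge\ \Gamma_{\mathcal F}(\mu,\nu)-\epsilon .$$

**Example 2.2.** Let $d\ge3$, and let $v_1,v_2,v_3\in H$ be unit vectors with sum zero. Put

$$\mu=\tfrac12\delta_0+\tfrac16\sum_i\delta_{v_i},\qquad \nu=\tfrac13\sum_i\delta_{-v_i},\qquad\lambda=\tfrac13\sum_i\delta_{-v_i/2}.$$

The potential $g=\max_i\langle-v_i,\cdot\rangle$ gives $V(\mu,\nu)\le1/4$. Equality holds, since some coupling never pairs $v_i$ with $-v_i$.

Popoviciu's inequality [18] states that every convex $\varphi:\mathbb R\to\mathbb R$ satisfies

$$\tfrac13\sum_{i<j}\varphi\Big(\frac{t_i+t_j}2\Big)\le\tfrac16\sum_{i=1}^3\varphi(t_i)+\tfrac12\varphi\Big(\frac{t_1+t_2+t_3}3\Big).$$

Applied to each neuron, it gives $\lambda f\le\mu f$ for all $f\in\mathcal N_1$. Hence $V_{\mathcal N_1}(\mu,\nu)\ge V(\lambda,\nu)=1/2$, and $\Gamma_{\mathcal N_1}(\mu,\nu)\ge1/4$.

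## 3 Theoretical Properties

The benchmark is the exact distance. Chizat et al. [11, Theorem 2] prove that, uniformly over $\mu,\nu\in\mathcal P$,

$$\mathbb E\big|W_2^2(\mu^{(N)},\nu^{(N)})-W_2^2(\mu,\nu)\big|\le C_d\begin{cases}N^{-1/2}&d<4,\\ N^{-1/2}\log N&d=4,\\ N^{-2/d}&d>4.\end{cases} \tag{3.1}$$

### 3.1 Failure of Uniform Generalization

The first result covers fixed architectures as well as cones. It is proved in Appendix B.2.

**Theorem 3.1.** *Let $d\ge3$ and $N\ge1$.*

1. *If $\mathcal F\subseteq\overline{\mathcal N}_1$ has width at least $3$, then $\mathsf R_N(\mathcal F)\ge1/8$.*
2. *If $L\ge1$ and $\mathcal F\subseteq\overline{\mathcal N}_L$ has width at least $(2L+2)^2$, then $\mathsf R_N(\mathcal F)\ge c_L$, where $c_L>0$ depends only on $L$.*

*Both bounds hold even if $\nu$ is known to the estimator.*

For example, part 1 applies to the networks with $2d$ squared-ReLU neurons studied in [21, Appendix D.4]. Part 2 applies to the architecture with hidden widths $(64,128,64)$ from [21, Section 6.1], taken with a linear output layer that has a skip connection.

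### 3.2 The Limiting Risk

For admissible cones, the construction of Section 2 is the only obstruction, and the constant it gives is optimal. Let

$$\Delta(\mathcal F)=\sup\big\{\Gamma_{\mathcal F}(\mu,\nu):\ \mu,\nu\in\mathcal P\text{ supported in }H\big\},\qquad \mathcal P_\sigma=\{\mu\in\mathcal P:\operatorname{Cov}(\mu)\succeq\sigma^2I\}.$$

**Theorem 3.2.** *Let $\mathcal F$ be an admissible cone.*

1. *For every $N$, we have $\mathsf R_N(\mathcal F)\ge\Delta(\mathcal F)/2$ and $\mathsf G_N(\mathcal F)\ge\Delta(\mathcal F)$. Moreover,*
$$\lim_{N\to\infty}\mathsf R_N(\mathcal F)=\tfrac12\Delta(\mathcal F),\qquad\lim_{N\to\infty}\mathsf G_N(\mathcal F)=\Delta(\mathcal F).$$
2. *For $0<\sigma^2\le1/d$, we have $\mathsf G_N(\mathcal F,\mathcal P_\sigma)\to0$.*
3. *For every $L\ge1$, we have $\Delta(\mathcal N_L)>0$ if and only if $d\ge3$.*

The proof is in Appendix B.3. The limiting generalization error in dimension $d$ equals the approximation error in dimension $d-1$. In the worst case, these cones therefore offer no tradeoff between the two errors. An admissible cone generalizes uniformly if and only if it computes $W_2$ exactly on a hyperplane.

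### 3.3 Nondegenerate Distributions

Excluding nearly flat distributions restores uniform consistency. For one hidden layer, however, the restricted distance remains polynomially harder to estimate than the exact one. The proof is in Appendix B.4.

**Theorem 3.3.** *Let $d\ge4$ and $0<\sigma^2\le1/(4d)$. For all $N\ge2$,*

$$c_d\,N^{-2/(d+1)}\ \le\ \mathsf R_N(\mathcal N_1,\mathcal P_\sigma)\ \le\ \mathsf G_N(\mathcal N_1,\mathcal P_\sigma)\ \le\ C_{d,\sigma}\Big(\frac{\log N}N\Big)^{2/(d+1)}.$$

*The lower bound holds even for rotationally invariant distributions with $\nu$ known.*

The exponent has a geometric explanation. To imitate a crease along a sphere within distance $\delta$, a shallow network uses total weight of order $\delta^{-(d-1)/2}$. An unseen mass $1/N$ outside the sphere charges a price of order $1/N$ per unit of weight. The two costs balance at $\delta=N^{-2/(d+1)}$.

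### 3.4 Bounded Weights

For a unit vector $\theta$, write $\phi_{\theta,b}(x)=(\langle\theta,x\rangle-b)_+$. Let $\mathcal F_K$ consist of the functions

$$c+\sum_iw_i\phi_{\theta_i,b_i},\qquad c\in\mathbb R,\quad w_i\ge0,\quad\sum_iw_i\le K,\quad|b_i|\le1,$$

with any finite number of terms. We give these functions the domain $\mathbb B$, so their conjugates are maxima over $\mathbb B$.

Even with $c$ fixed, the Rademacher bound of [21, Section 3.3] is of order at least $K/\sqrt N$ in the worst case. The next theorem improves it by a factor $\sqrt K$ and shows that this is optimal, up to logarithms. It is proved in Appendix B.5.

**Theorem 3.4.** *Let $d\ge3$, $K\ge56$ and $N\ge2$. There is an absolute constant $c>0$ such that*

$$c\min\Big\{1,\sqrt{K/N}\Big\}\ \le\ \mathsf R_N(\mathcal F_K)\ \le\ \mathsf G_N(\mathcal F_K)\ \le\ C_d\sqrt{K/N}\,\log^2N .$$

## 4 Practical Implications

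### 4.1 Choosing the Constraints

Sign constraints make an ICNN a valid potential, but they do not guarantee uniform generalization, even for a fixed architecture. For one hidden layer in fixed dimension $d\ge3$, a weight budget $K=o(N/\log^4N)$ is sufficient and $K=o(N)$ is necessary. The Rademacher bound would require $K=o(\sqrt N)$.

One can instead keep the covariance away from zero, for instance by adding noise. This gives uniform consistency for every cone $\mathcal N_L$. For $L=1$ and $d\ge4$, the resulting rate is still slower than (3.1).

### 4.2 Scope of the Results

The results concern the optimal value of the restricted problem, as does the generalization theorem of [21]. They do not address a particular training algorithm or the accuracy of the transport map.

The hard distributions depend on $N$ and have $\mu\ne\nu$. For admissible cones, $W_{2,\mathcal F}(\mu^{(N)},\mu)$ is at most $W_2(\mu^{(N)},\mu)$ and tends to zero uniformly. We leave open the logarithmic factors in Theorems 3.3 and 3.4, and the corresponding rates for deeper networks.

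## 5 Prior Art

**Generalization of Restricted Distances.** Upper bounds for neural versions of $W_1$ appear in [2, 22]. Ji and Liang [16] prove minimax bounds for these distances and find a linear dependence on the weight norms of ReLU networks. That distance scales linearly with the function class, so removing the weight bound makes it infinite. In our setting the value stays bounded, and the dependence on the weight budget is a square root.

For the quadratic cost, [15, 12] study semi-dual estimators of transport maps under regularity or complexity assumptions on the potentials. Their target is the map, whereas ours is the restricted value. We know of no earlier minimax lower bound for $W_{2,\mathcal F}$ over network classes.

**Instability.** The use of rare contamination to rule out uniform inference goes back to Bahadur and Savage [3]. Donoho [13] treats semicontinuous functionals. The closest phenomenon we know of in transport is the instability of martingale optimal transport found by Brückerhoff and Juillet [10], which also uses measures collapsing onto a subspace.

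Formula (2.2) comes from the variational formula for conditional value-at-risk [19]. The order induced by $\mathcal N_1$ is the lift zonoid order [17], which is known to differ from the convex order [14].

**Expressivity of ICNNs.** Bakaev et al. [4] prove depth lower bounds for exact representation by deleting vertices from a rigid triangulation. Inapproximability of indecomposable polytopes is studied in [20, 5]. Our auxiliary Lemma B.1 combines the deletion argument of [4] with compactness, in the spirit of [20]. Its only role is to show that the constants for deeper networks are positive.

**Geometric Tools.** The exponent $2/(d+1)$ is familiar from floating bodies and random polytopes [6]. The trimming in Appendix B.4 is a variant of the floating body. The sparsification in Appendix B.5 is Maurey's empirical method with relative error bounds.

## References

[1] B. Amos, L. Xu, J. Z. Kolter. Input convex neural networks. ICML, 2017.

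[2] S. Arora, R. Ge, Y. Liang, T. Ma, Y. Zhang. Generalization and equilibrium in generative adversarial nets. ICML, 2017.

[3] R. R. Bahadur, L. J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. Ann. Math. Statist., 1956.

[4] E. Bakaev, F. Brunck, C. Hertrich, D. Reichman, A. Yehudayoff. On the depth of monotone ReLU neural networks and ICNNs. arXiv:2505.06169.

[5] E. Bakaev, F. Brunck, A. Yehudayoff. Approximation depth of convex polytopes. arXiv:2507.07779.

[6] I. Bárány, D. G. Larman. Convex bodies, economic cap coverings, random polytopes. Mathematika, 1988.

[7] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. ESAIM Probab. Stat., 2005.

[8] E. M. Bronshtein. ε-entropy of convex sets and functions. Siberian Math. J., 1976.

[9] E. M. Bronshtein, L. D. Ivanov. The approximation of convex sets by polyhedra. Siberian Math. J., 1975.

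[10] M. Brückerhoff, N. Juillet. Instability of martingale optimal transport in dimension d ≥ 2. arXiv:2101.06964.

[11] L. Chizat, P. Roussillon, F. Léger, F.-X. Vialard, G. Peyré. Faster Wasserstein distance estimation with the Sinkhorn divergence. NeurIPS, 2020.

[12] V. Divol, J. Niles-Weed, A.-A. Pooladian. Optimal transport map estimation in general function spaces. arXiv:2212.03722.

[13] D. L. Donoho. One-sided inference about functionals of a density. Ann. Statist., 1988.

[14] J. Elton, T. P. Hill. Fusions of a probability distribution. Ann. Probab., 1992.

[15] J.-C. Hütter, P. Rigollet. Minimax estimation of smooth optimal transport maps. Ann. Statist., 2021.

[16] K. Ji, Y. Liang. Minimax estimation of neural net distance. NeurIPS, 2018.

[17] G. Koshevoy, K. Mosler. Lift zonoids, random convex hulls and the variability of random vectors. Bernoulli, 1998.

[18] T. Popoviciu. Sur certaines inégalités qui caractérisent les fonctions convexes. An. Ştiinţ. Univ. Al. I. Cuza Iaşi, 1965.

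[19] R. T. Rockafellar, S. Uryasev. Optimization of conditional value-at-risk. J. Risk, 2000.

[20] G. C. Shephard. Approximation problems for convex polyhedra. Mathematika, 1964.

[21] A. Taghvaei, A. Jalali. 2-Wasserstein approximation via restricted convex potentials with application to improved training for GANs. arXiv:1902.07197.

[22] P. Zhang, Q. Liu, D. Zhou, T. Xu, X. He. On the discrimination-generalization tradeoff in GANs. ICLR, 2018.

## A Background

### A.1 Admissible Cones

Write $\lambda\preceq_{\mathcal F}\mu$ if $\lambda f\le\mu f$ for all $f\in\mathcal F$. This implies $V(\lambda,\nu)\le V_{\mathcal F}(\mu,\nu)$. Since $z_+=z+(-z)_+$, compactly supported probability measures satisfy

$$\lambda\preceq_{\mathcal N_1}\mu\iff m_\lambda=m_\mu\ \text{ and }\ \lambda\phi_{\theta,b}\le\mu\phi_{\theta,b}\ \text{ for all }\theta\text{ and all }b\ge0. \tag{A.1}$$

Let $f^\circ(y)=\max_{x\in\mathbb B}\langle x,y\rangle-f(x)$. This function is convex and 1-Lipschitz. Let $\|\nu-\nu'\|_{\rm cvx}$ be the supremum of $|\nu g-\nu'g|$ over convex 1-Lipschitz functions $g$.

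**Lemma A.1.** *Let $\mathcal F$ be an admissible cone and let $\mu,\nu,\nu'\in\mathcal P$.*

1. *We have $V_{\mathcal F}(\mu,\nu)=\inf_{f\in\mathcal F}\mu f+\nu f^\circ$. Consequently, $|V_{\mathcal F}|\le1$, the function $V_{\mathcal F}$ is weakly upper semicontinuous on $\mathcal P^2$, and*
$$|V_{\mathcal F}(\mu,\nu)-V_{\mathcal F}(\mu,\nu')|\le\|\nu-\nu'\|_{\rm cvx}.$$
*Also, $\mathcal N_L$ and $\overline{\mathcal N}_L$ give the same value.*
2. *For every bounded random vector $X$, every $a>0$ and every $v\in\mathbb R^d$,*
$$V_{\mathcal F}(\operatorname{Law}(aX+v),\nu)=aV_{\mathcal F}(\operatorname{Law}X,\nu)+\langle v,m_\nu\rangle.$$
3. *We have $V_{\mathcal F}(\mu,\nu)=\max\{V(\lambda,\nu):\lambda\in\mathcal P,\ \lambda\preceq_{\mathcal F}\mu\}$.*

*Proof.* (1) We have $f^\circ\le f^\star$. Conversely, take a bounded polytope $Q=\{x:\langle\theta_j,x\rangle\le1\text{ for all }j\}$ with unit normals $\theta_j$. The function $f+R\sum_j\phi_{\theta_j,1}$ lies in $\mathcal F$ and equals $f$ on $\mathbb B$. For large $R$ its conjugate is bounded on $\mathbb B$. As $R\to\infty$, the conjugate decreases to $\max_{x\in Q}\langle x,y\rangle-f(x)$. Letting $Q$ approach $\mathbb B$ proves the formula.

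Taking $f=0$ gives $V_{\mathcal F}\le1$, and $V_{\mathcal F}\ge V\ge-1$. The other consequences follow directly from the formula.

(2) The map $f\mapsto af((\cdot-v)/a)$ is a bijection of $\mathcal F$. It sends $f^\star$ to $af^\star+\langle v,\cdot\rangle$.

(3) This is a version of the conic duality in [21, Section 3.5]. The quantity $\nu f^\circ$ is the maximum of $\int(\langle x,y\rangle-f(x))\,d\pi$ over probability measures $\pi$ on $\mathbb B\times\mathbb B$ with second marginal $\nu$. These form a compact convex set, so the minimax theorem exchanges this maximum with the infimum in part 1. If $\lambda$ is the first marginal of $\pi$, then $\inf_f(\mu f-\lambda f)$ is $0$ when $\lambda\preceq_{\mathcal F}\mu$ and $-\infty$ otherwise. ∎

### A.2 Standard Results

**Two-point bound.** Suppose that $\mu_0^{\otimes N}$ and $\mu_1^{\otimes N}$ have total variation distance at most $\beta$. Le Cam's inequality says that every estimator has, under one of the pairs $(\mu_j,\nu)$, expected error at least

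$$\tfrac12(1-\beta)\,\big|W_{2,\mathcal F}^2(\mu_0,\nu)-W_{2,\mathcal F}^2(\mu_1,\nu)\big|. \tag{A.2}$$

If $\mu_1=(1-\eta)\mu_0+\eta\rho$, we may take $\beta=N\eta$.

**Relative deviations.** Let $P$ be a probability measure on $\mathbb R^k$ and let $n\ge2$. By the Vapnik–Chervonenkis inequalities [7, Theorem 5.1], with probability at least $1-1/n$, every halfspace $S$ satisfies

$$\big|\sqrt{P(S)}-\sqrt{P^{(n)}(S)}\big|\le\sqrt{C_k\log n/n}.$$

Suppose that, on the support of $P$, we have $f=\int\mathbf 1_S\,d\xi(S)$ for a positive measure $\xi$ on halfspaces with mass at most $M$. On the same event, the triangle inequality in $L^2(\xi)$ gives

$$\big|\sqrt{Pf}-\sqrt{P^{(n)}f}\big|\le\sqrt{C_kM\log n/n}. \tag{A.3}$$

The positive part $\phi$ of an affine function has this form with $M=2$ if it is at most $2$ on the support, because $\phi=\int_0^2\mathbf 1_{\{\phi>s\}}\,ds$ there.

**Polytope approximation [9].** For $0<\epsilon\le1$, every convex body in $R\mathbb B$ is within Hausdorff distance $\epsilon$ of the convex hull of at most $C_{d,R}\,\epsilon^{-(d-1)/2}$ of its points.

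**Convex Lipschitz functions.** Bronshtein's entropy bound [8] and chaining, as in the proof of [11, Theorem 2], give

$$\sup_{\nu\in\mathcal P}\mathbb E\|\nu^{(N)}-\nu\|_{\rm cvx}\le C_dN^{-2/d}\log N\qquad(d\ge4,\ N\ge2). \tag{A.4}$$

## B Proofs

### B.1 Proof of Proposition 2.1

For the ReLU family, (2.3) was proved in Section 2. For the squared-ReLU family, replace $f_\tau$ by

$$f=\frac1{2R}\Big(R+\frac{x_d}\tau\Big)_+^2+R\sum_{i=1}^m\Big(\ell_i-\frac{x_d}\tau\Big)_+^2 .$$

For all real $z$, we have $(R+z)_+^2/(2R)\ge R/2+z$ and $Rz_+^2\ge z-1/(4R)$. Hence $f\ge R/2+g-1/(4R)$ everywhere. On the support of $\mu_0$, we have $f\le R/2+g+g^2/(2R)$. Thus $\mu_0f+\nu f^\star\le V(\mu,\nu)+O(1/R)$, and letting $R\to\infty$ gives (2.3).

In both cases the conjugate is finite on the atoms of $\nu$, so all values involved are finite. With $\eta$ fixed, the displacements in (2.1) tend to zero uniformly as $\tau\to0$. For small $\tau$, the measures therefore lie in $\mathcal P$ and $|\mu_0q-\mu_1q|\le\epsilon$. Together with (2.3), this proves the proposition. ∎

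### B.2 Proof of Theorem 3.1

Suppose that $\mu,\nu\in\mathcal P$ are supported in $H$, that $\nu$ has at most $m$ atoms, and that $\mathcal F\subseteq\overline{\mathcal N}_L$ has width at least $m$. We claim that

$$\mathsf R_N(\mathcal F)\ge\tfrac12\Gamma_{\mathcal N_L}(\mu,\nu). \tag{B.1}$$

By Lemma A.1, we have $\Gamma_{\mathcal F}\ge\Gamma_{\mathcal N_L}$, and contracting $\mu$ by a factor $a<1$ multiplies $\Gamma_{\mathcal N_L}$ by $a$. Apply Proposition 2.1 to the contracted measure and use (A.2). Letting $\eta,\epsilon\to0$ and $a\to1$ proves (B.1). The measure $\nu$ is the same throughout.

Part 1 now follows from Example 2.2. For part 2 we need a planar potential that depth $L$ cannot approximate.

Let $e,e'\in\mathbb R^2$ be unit vectors at angle $\pi/3$. For $a\in\{0,\dots,2L+1\}^2$, put $y_a=h(a_1e+a_2e')$, with $h>0$ so small that all $|y_a|<1/2$. Let $\ell_a=\langle y_a,\cdot\rangle-q(y_a)$ and $g=\max_a\ell_a$.

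**Lemma B.1.** *The function $g$ is not a uniform limit of functions from $\mathcal N_L$ on the unit disc.*

*Proof.* Let $D$ be the closed disc of radius $1/2$ about $0$. Let $D_a=\{x\in D:g(x)=\ell_a(x)\}$, which is the Voronoi cell of $y_a$ in $D$. Call $a,b$ *neighbors* if $|y_a-y_b|=h$. The cells of neighbors share a segment through $(y_a+y_b)/2$.

A *band* is a set of indices of the form $\{a:a_i\in\{2j,2j+1\}\}$, where $i\in\{1,2\}$ and $0\le j\le L$. For a set $S$ of at most $L$ indices, let $A(S)$ be the union of the bands that avoid $S$. Put $D(S)=\bigcup_{a\in A(S)}D_a$.

At least one band in each direction avoids $S$. Each band is a strip of lattice triangles, and bands in different directions share a triangle. Hence $A(S)$ is the vertex set of a family of triangles connected through common edges.

*Rigidity.* Suppose that a continuous function $u$ equals an affine function $u_a$ on $D_a$ for each $a\in A(S)$. For neighbors, $u_a-u_b$ vanishes on their common segment. Thus $u_a-u_b=\kappa_{ab}(\ell_a-\ell_b)$ for some scalar $\kappa_{ab}$. Summing gradients around a triangle shows that its three coefficients agree. By connectedness,

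$$u=\kappa g+\text{an affine function}\quad\text{on }D(S). \tag{B.2}$$

*Removing a layer.* Say that $(k,S)$ *holds* if some sequence $f_n\in\mathcal N_k$ converges uniformly on a disc $D'$ about $0$ of radius greater than $1/2$, and its limit equals $g$ on $D(S)$. We show that, for $k\ge1$ and $|S|<L$, this implies that $(k-1,S')$ holds for some $S'$ with $|S'|\le|S|+1$.

Let $z_a$ be the centroid of $D_a$, and fix neighbors $b,b'\in A(S)$. Define

$$M(u)=\operatorname{avg}_{D'}u-u(0),\qquad I(u)=\sum_{a\in A(S)}\big(\operatorname{avg}_{D_a}u-u(z_a)\big),$$

$$J(u)=u(y_b)+u(y_{b'})-2u\big(\tfrac12(y_b+y_{b'})\big).$$

These linear functionals vanish on affine functions and are nonnegative on convex ones. Along the sequence, $M(f_n)$ is bounded, $I(f_n)\to0$, and $J(f_n)\to J(g)>0$. Choose $T_n\to\infty$ with $T_nI(f_n)\to0$.

For large $n$, some last-layer neuron of $f_n$ has $J>0$ and has ratio $(M+T_nI)/J$ at most that of $f_n$. Rescale this neuron so that $J=J(g)$, and subtract a supporting affine function at $0$. We obtain

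$$u_n=\max(g_n,\ell_n'),\qquad g_n\in\mathcal N_{k-1},\quad\ell'_n\in\mathcal N_0,$$

with $u_n\ge0=u_n(0)$, with $M(u_n)$ bounded, and with $I(u_n)\to0$.

Nonnegative convex functions with bounded integrals are locally bounded in the interior of their domain. A subsequence therefore converges locally uniformly inside $D'$ to a convex function $u$. Since $I(u)=0$, the function $u$ is affine on each $D_a$ with $a\in A(S)$. Thus (B.2) applies, and $J(u)=J(g)$ gives $\kappa=1$. After subtracting one fixed affine function throughout, we have $u=g$ on $D(S)$.

The convex functions $g_n$ and $\ell_n'$ are locally uniformly bounded above. Along a further subsequence, each converges locally uniformly, either to a finite function or to $-\infty$. Write $u=\max(g_\infty,\ell_\infty)$ for the limits. Since $u$ is not affine, $g_\infty$ is finite.

At most one index $a$ satisfies $\ell_\infty=\ell_a$. Add it to $S$, if it exists, to form $S'$. For every other $a\in A(S)$, the inequality $\ell_\infty\le\ell_a$ on $D_a$ is strict in the interior. Hence $g_\infty=g$ on $D_a$, and $(k-1,S')$ holds.

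*Conclusion.* If the lemma were false, $(L,\emptyset)$ would hold. After $L$ steps, $(0,S)$ would hold with $|S|\le L$. Then $g$ would agree with one affine function on two different cells, which is impossible. ∎

Identify the plane with a subspace of $H$. By Lemma B.1 and the Hahn–Banach theorem, some signed measure on the unit disc is nonpositive on $\mathcal N_L$ and positive on $g$. It annihilates constants. After scaling, it therefore equals $\lambda-\mu$ for probability measures with

$$\lambda\preceq_{\mathcal N_L}\mu,\qquad\gamma:=\lambda g-\mu g>0 .$$

Let $\nu$ be the image of $\lambda$ under $x\mapsto y_{a(x)}$, where $a(x)$ is the first index with $g(x)=\ell_a(x)$. Since $g^\star(y_a)\le q(y_a)$,

$$V_{\mathcal N_L}(\mu,\nu)\ge V(\lambda,\nu)\ge\lambda g+\nu q=\gamma+\mu g+\nu q\ge\gamma+V(\mu,\nu).$$

The measure $\nu$ has at most $(2L+2)^2$ atoms, and $\gamma$ depends only on $L$. Part 2 follows from (B.1). ∎

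### B.3 Proof of Theorem 3.2

Write $\Delta=\Delta(\mathcal F)$ and $\Phi=W^2_{2,\mathcal F}$.

**Lower bounds.** By Lemma A.1, the supremum defining $\Delta$ is unchanged if $\nu$ is required to be finitely supported and $\mu$ to be supported in the interior of $\mathbb B$. Proposition 2.1 and (A.2) then give $\mathsf R_N\ge\Delta/2$.

For $\mathsf G_N$, sample from $\mu_1$. With probability $(1-\eta)^N$, all samples come from the component $\mu_0$. Conditionally on this event, the expected empirical value is at least $\Phi(\mu_0,\nu)$, because $\Phi$ is a supremum of linear functionals. Hence

$$\mathsf G_N\ge(1-\eta)^N\big(\Gamma_{\mathcal F}(\mu,\nu)-\epsilon\big),$$

and $\mathsf G_N\ge\Delta$ follows.

**Size of the discontinuities.** Let $(\mu_k,\nu_k)\to(\mu,\nu)$ weakly in $\mathcal P^2$. We claim that

$$V_{\mathcal F}(\mu,\nu)-\Delta\le\liminf V_{\mathcal F}(\mu_k,\nu_k)\le\limsup V_{\mathcal F}(\mu_k,\nu_k)\le V_{\mathcal F}(\mu,\nu), \tag{B.3}$$

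and that $\Delta$ can be omitted if $\mu$ is not supported in a hyperplane. The last inequality is Lemma A.1(1). By the same lemma, we may assume $\nu_k=\nu$.

Suppose first that $\mu$ is supported in a hyperplane. After a rotation, this hyperplane is $\{x_d=c\}$. Let $P$ be the orthogonal projection onto $H$. Then

$$V(\mu,\nu)=V(P_\#\mu,P_\#\nu)+c\,\langle m_\nu,e_d\rangle.$$

For $f\in\mathcal F$, the function $f(Px)+|x_d-c|$ lies in $\mathcal F$. On $\mathbb B$, its conjugate is at most $f^\star(Py)+cy_d$. It follows that $\Gamma_{\mathcal F}(\mu,\nu)\le\Gamma_{\mathcal F}(P_\#\mu,P_\#\nu)\le\Delta$. Since $V_{\mathcal F}\ge V$ and $V$ is continuous, (B.3) holds.

Now suppose that $\mu$ is not supported in a hyperplane. Let $X_k$ and $X$ have the centered versions of the laws $\mu_k$ and $\mu$, realized so that $X_k\to X$ almost surely. The convex hull $C$ of the support of $X$ contains $0$ in its interior. Fix $a\in(0,1)$. We show that, for all large $k$,

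$$\mathbb Eg(aX)\le\mathbb Eg(X_k)\quad\text{for every finite convex }g. \tag{B.4}$$

Otherwise, subtracting supporting affine functions and rescaling gives, along a subsequence, convex functions $g_k\ge0=g_k(0)$ with

$$\mathbb Eg_k(X_k)<\mathbb Eg_k(aX)=1.$$

Every interior point of $C$ is interior to the convex hull of finitely many support points of $X$. A fixed neighborhood of it stays in that hull when the support points move within small balls. For large $k$, each of these balls has probability bounded below under $X_k$. By Markov's inequality, each contains a point where $g_k$ is bounded independently of $k$.

Thus the $g_k$ are locally uniformly bounded in the interior of $C$, and a subsequence converges there locally uniformly to some $g$. The compact set $aC$ lies in that interior. Fatou's lemma and $g_k(ax)\le ag_k(x)$ give

$$1=\mathbb Eg(aX)\le\liminf\mathbb Eg_k(aX_k)\le a,$$

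a contradiction. This proves (B.4). By Lemma A.1(2), letting $a\to1$ gives $\liminf V_{\mathcal F}(\mu_k,\nu)\ge V_{\mathcal F}(\mu,\nu)$, as claimed.

**Upper bounds.** Metrize the compact space $\mathcal P^2$ by the sum of the $W_1$ distances, and fix $\epsilon>0$. By (B.3) and the Lebesgue number lemma, there is $r>0$ such that $\Phi$ oscillates by at most $\Delta+\epsilon$ on every closed ball of radius $2r$.

The empirical pair is within $r$ of the true pair with probability tending to one, uniformly over $\mathcal P^2$. Since $\Phi$ is bounded, $\limsup\mathsf G_N\le\Delta+\epsilon$.

For $\mathsf R_N$, fix a finite $r$-net and choose its first point within $r$ of the empirical pair. Output the midpoint of the infimum and supremum of $\Phi$ on the $2r$-ball about that point. On the same event, the error is at most $(\Delta+\epsilon)/2$. This proves part 1.

The function $\Phi$ is continuous at every point of the compact set $\mathcal P_\sigma\times\mathcal P$. The argument for $\mathsf G_N$ therefore applies on this set with $0$ in place of $\Delta$, which proves part 2.

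For $d\ge3$, part 3 follows from Appendix B.2. For $d=2$, the set $H$ is a line, and a finite maximum of affine functions of one variable belongs to $\mathcal N_1$. The approximation error on $H$ thus vanishes for finitely supported $\nu$, and by continuity for all $\nu$. ∎

### B.4 Proof of Theorem 3.3

Throughout this section, $\mathcal F=\mathcal N_1$.

**Lower bound.** Let $\omega_r$ be the uniform distribution on the sphere of radius $r$, with $\omega_0=\delta_0$. Set $\eta=1/(4N)$ and $\delta=c\,\eta^{2/(d+1)}$, where $c\le1/(2d)$ is a small constant depending on $d$. Put

$$\nu=\tfrac12(\omega_0+\omega_1),\quad\mu_0=\omega_{1/2},\quad\mu_1=(1-\eta)\omega_{1/2}+\eta\omega_1,\quad\lambda=\tfrac12\big(\omega_0+\omega_{(1+\delta)/2}\big).$$

Both $\mu_0$ and $\mu_1$ lie in $\mathcal P_\sigma$. Lemma A.1, with $f=0$, gives $V_{\mathcal F}(\mu_0,\nu)=\frac12V_{\mathcal F}(\omega_1,\nu)\le1/4$.

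We show that $\lambda\preceq_{\mathcal F}\mu_1$. For $\Theta\sim\omega_1$, let

$$p(z)=\mathbb P(\Theta_1>z),\qquad\psi(r,b)=\mathbb E(r\Theta_1-b)_+=\int_b^\infty p(z/r)\,dz .$$

By (A.1) and scaling, it suffices to prove

$$\tfrac12\psi(1+\delta,b)\le(1-\eta)\psi(1,b)+\eta\,\psi(2,b)\qquad(0\le b\le1+\delta). \tag{B.5}$$

The density of $\Theta_1$ is proportional to $(1-s^2)^{(d-3)/2}$. The substitution $s=1-(1-z)w$ shows that, for $-1\le z<1$,

$$\frac{p(z)}{(1-z)^{(d-1)/2}}=C_d\int_0^1\big[w\,(2-(1-z)w)\big]^{(d-3)/2}dw .$$

This ratio is bounded and nondecreasing in $z$. Also, $p(z/(1+\delta))\le p(z-\delta)$ for $0\le z\le1+\delta$. If $0\le z\le1-2d\delta$, then

$$p(z-\delta)\le\big(1+\tfrac1{2d}\big)^{(d-1)/2}p(z)\le\tfrac32p(z).$$

On the remaining interval, of length $(2d+1)\delta$, we have $p(z-\delta)\le C_d\delta^{(d-1)/2}$. Integration gives

$$\tfrac12\psi(1+\delta,b)\le\tfrac34\psi(1,b)+C_d\delta^{(d+1)/2}.$$

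Since $\eta\le1/4$ and $\psi(2,b)\ge\psi(2,3/2)>0$, inequality (B.5) holds when $c$ is small enough.

It follows that $V_{\mathcal F}(\mu_1,\nu)\ge V(\lambda,\nu)\ge(1+\delta)/4$. As $\mu_1q-\mu_0q=3\eta/8$,

$$W^2_{2,\mathcal F}(\mu_0,\nu)-W^2_{2,\mathcal F}(\mu_1,\nu)\ge\delta/4-3\eta/8 .$$

This is at least $\delta/8$ for large $N$, and (A.2) gives the lower bound. The minimax risk is nonincreasing in $N$, so decreasing the constant covers all $N$.

**Upper bound.** The main step is a deterministic stability estimate.

**Lemma B.2.** *Let $d\ge4$ and $b_0,t\in(0,1]$. Let $\mu,\mu'$ be probability measures on a common translate of $\mathbb B$, one of them with mean zero. Suppose that, for every unit vector $\theta$,*

$$\mu\phi_{\theta,b}\ge b_0\quad(0\le b\le b_0),\qquad\big|\sqrt{\mu\phi_{\theta,b}}-\sqrt{\mu'\phi_{\theta,b}}\big|\le\sqrt t\quad(b\ge0).$$

*Then $V_{\mathcal F}(\mu,\nu)\le V_{\mathcal F}(\mu',\nu)+C_{d,b_0}\,t^{2/(d+1)}$ for every $\nu\in\mathcal P$.*

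*Proof.* Constants below depend on $d$ and $b_0$. Put $\delta=t^{2/(d+1)}\ge\sqrt t$. The translate of $\mathbb B$ contains $0$, so it lies in $2\mathbb B$. By Lemma A.1, there is $\lambda\preceq_{\mathcal F}\mu$ on this translate with $V(\lambda,\nu)=V_{\mathcal F}(\mu,\nu)$. Let $X\sim\lambda$. We construct $Z'$ such that

$$\operatorname{Law}Z'\preceq_{\mathcal F}\mu',\qquad\mathbb E|X-Z'|\le C\delta. \tag{B.6}$$

This suffices, because $V(\cdot,\nu)$ is 1-Lipschitz for $W_1$.

*Step 1: trimming.* For $s>0$, define the convex body

$$A_s=\big\{a\in\mathbb R^d:\ |a|\le1/b_0,\ \ \mathbb E(\langle a,X\rangle-1)_+\le s\big\}.$$

Let $h_s$ be its support function, and put $\Pi_s(x)=x/\max\{1,h_s(x)\}$. Then $\langle a,\Pi_s(x)\rangle\le1$ for all $a\in A_s$.

For $s\le1$, apply polytope approximation with $\epsilon=s^{2/(d+1)}$. We obtain $n\le C\epsilon^{-(d-1)/2}$ points $a_j\in A_s$ with $h_s(x)\le\max_j\langle a_j,x\rangle+2\epsilon$ on $2\mathbb B$. Therefore

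$$\mathbb E|X-\Pi_s(X)|\le2\,\mathbb E(h_s(X)-1)_+\le2(2\epsilon+ns)\le Cs^{2/(d+1)} .$$

The final bound is trivial for $s>1$.

*Step 2: a random trimming level.* Let $U$ be uniform on $(0,1)$ and independent of $X$. Set $s=4t/(b_0U^2)$ and $Z=\Pi_s(X)$. Since $d\ge4$,

$$\mathbb E|X-Z|\le C\delta\ \mathbb E\,U^{-4/(d+1)}\le C'\delta.$$

Let $\phi=\phi_{\theta,b}$ with $b\ge0$. The point $Z$ lies on the segment $[0,X]$, so $\phi(Z)\le\phi(X)$.

If $b\ge b_0$, the vector $a=\theta/b$ satisfies $|a|\le1/b_0$ and $\mathbb E(\langle a,X\rangle-1)_+\le\mu\phi/b_0$. Hence $a\in A_s$, and so $\phi(Z)=0$, whenever $U^2\mu\phi\le4t$. By independence,

$$\mathbb E\phi(Z)\le\big(\mu\phi-2\sqrt{t\,\mu\phi}\big)_+\le\big(\sqrt{\mu\phi}-\sqrt t\big)_+^2\le\mu'\phi\qquad(b\ge b_0). \tag{B.7}$$

*Step 3: correcting the mean.* For $b\ge0$ we have $\phi\le2$ on $2\mathbb B$, so $|\mu\phi-\mu'\phi|\le3\sqrt t$. Taking $b=0$ and the directions $\pm\theta$ gives $|m_\mu-m_{\mu'}|\le6\sqrt t$. One of these means is zero, and $\mathbb EX=m_\mu$. Hence $|m_{\mu'}|+|\mathbb EZ|\le C_1\delta$ for some constant $C_1$.

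Put $\gamma=(C_1+3)\delta/b_0$. We may assume $\gamma\le1$, since otherwise the lemma follows from the boundedness of $V_{\mathcal F}$. Define

$$Z'=(1-\gamma)Z+v,\qquad v=m_{\mu'}-(1-\gamma)\mathbb EZ .$$

Then $\mathbb EZ'=m_{\mu'}$, $|v|\le C_1\delta$, and $\mathbb E|X-Z'|\le C\delta$.

If $b\ge b_0$, then $|v|\le\gamma b$. This gives $\phi(Z')\le\phi(Z)$, and (B.7) applies. If $0\le b<b_0$, then

$$\mathbb E\phi(Z')\le(1-\gamma)\mu\phi+|v|\le\mu\phi-\gamma b_0+C_1\delta=\mu\phi-3\delta\le\mu'\phi .$$

By (A.1), this proves (B.6). ∎

Now let $\mu\in\mathcal P_\sigma$. Translate $\mu$ and its samples by $-m_\mu$. By Lemma A.1(2), this does not change $V_{\mathcal F}(\mu,\nu)-V_{\mathcal F}(\mu^{(N)},\nu)$. A random vector $X$ with the centered law has $|X|\le2$, so

$$\mathbb E\langle\theta,X\rangle_+=\tfrac12\mathbb E|\langle\theta,X\rangle|\ge\sigma^2/4.$$

With $b_0=\sigma^2/12$, it follows that $\mu\phi_{\theta,b}\ge2b_0$ for $0\le b\le b_0$.

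By (A.3), with probability at least $1-1/N$, the square-root condition of Lemma B.2 holds for $\mu$ and $\mu^{(N)}$ with $t=C_d\log N/N$. For large $N$, this also gives $\mu^{(N)}\phi_{\theta,b}\ge b_0$ for $0\le b\le b_0$. Applying the lemma in both directions yields

$$\mathbb E\big|V_{\mathcal F}(\mu^{(N)},\nu)-V_{\mathcal F}(\mu,\nu)\big|\le C_{d,\sigma}(\log N/N)^{2/(d+1)} .$$

Return to the original coordinates. By Lemma A.1(1) and (A.4), replacing $\nu$ by $\nu^{(N)}$ costs $O(N^{-2/d}\log N)$. The second moments contribute $O(N^{-1/2})$. Both terms are of smaller order, and enlarging the constant covers small $N$. ∎

### B.5 Proof of Theorem 3.4

**Lower bound.** Take Example 2.2 with $\mu$ contracted by $1/2$. Then $\Gamma_{\mathcal N_1}(\mu,\nu)\ge1/8$, and $0\le g\le1/4$ on the support of $\mu$. Use (2.1) with $\tau=\eta=7/K\le1/8$. All three measures lie in $\mathcal P$.

On $\mathbb B$ we have $x_d=\phi_{e_d,-1}(x)-1$. The network (2.2) therefore has total weight at most $7/\tau=K$, and its restriction to $\mathbb B$ lies in $\mathcal F_K$. Also, $V_{\mathcal F_K}\ge V_{\mathcal N_1}$ by Lemma A.1(1). The argument for (2.3) gives

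$$W^2_{2,\mathcal F_K}(\mu_0,\nu)-W^2_{2,\mathcal F_K}(\mu_1,\nu)\ge\tfrac18-\tfrac\eta2\ge\tfrac1{16}.$$

Let $n=\lceil\sqrt{8N\eta}\,\rceil$ and $p_j=\eta j^2/n^2$ for $0\le j\le n$. Join $\mu_0$ to $\mu_1$ through the measures $(1-p_j)\mu_0+p_j\rho$. For some consecutive pair, the values differ by at least $1/(16n)$.

The squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dP'})^2$ between consecutive measures is at most

$$\big(\sqrt{p_{j+1}}-\sqrt{p_j}\big)^2+\big(\sqrt{1-p_{j+1}}-\sqrt{1-p_j}\big)^2\le2\eta/n^2 .$$

Their $N$-fold products thus have total variation distance at most $\sqrt{2N\eta}/n\le1/2$. By (A.2), $\mathsf R_N\ge1/(64n)$, which proves the lower bound.

**Upper bound.** Since $0\in\mathcal F_K$, we have $|V_{\mathcal F_K}|\le1$. We may therefore assume $K\log N\le N$. Additive constants do not affect the objective, so it suffices to optimize over

$$\mathcal G=\{f\in\mathcal F_K:\min_{\mathbb B}f=0\}.$$

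For $f\in\mathcal G$, we have $|f^\circ|\le1$ on $\mathbb B$.

*Step 1: removing the constant term.* Let $f=c+\sum_iw_i\phi_{\theta_i,b_i}\in\mathcal G$ attain its minimum at $x_0$. By first-order optimality, there are subgradients $s_i\in[0,1]$ of $z\mapsto z_+$ at $\langle\theta_i,x_0\rangle-b_i$ such that $p=\sum_iw_is_i\theta_i$ satisfies $\langle p,x-x_0\rangle\ge0$ on $\mathbb B$. Then

$$f(x)=\sum_iw_i\big[(1-s_i)\phi_{\theta_i,b_i}(x)+s_i\phi_{-\theta_i,-b_i}(x)\big]+\langle p,x-x_0\rangle_+\qquad(x\in\mathbb B).$$

Indeed, the two sides differ by a constant, and both vanish at $x_0$. The total weight on the right is at most $2K$. Padding with a neuron $\phi_{\theta,1}$, which vanishes on $\mathbb B$, we obtain

$$f=2K\int\phi_{\theta,b}\,dP_f(\theta,b) \tag{B.8}$$

for a probability measure $P_f$ on $\mathbb S^{d-1}\times[-1,1]$.

*Step 2: sampling $\mu$.* By (B.8) and (A.3), with probability at least $1-1/N$,

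$$\big|\sqrt{\mu f}-\sqrt{\mu^{(N)}f}\big|\le C_d\sqrt{K\log N/N}\qquad\text{for all }f\in\mathcal G.$$

Since $f=0$ has objective at most $1$ and $f^\circ\ge-1$, the infimum defining $V_{\mathcal F_K}(\mu,\nu)$ may be restricted to $\mu f\le2$. The same holds for $\mu^{(N)}$. Using each restricted set as competitors for the other problem gives

$$\mathbb E\big|V_{\mathcal F_K}(\mu^{(N)},\nu)-V_{\mathcal F_K}(\mu,\nu)\big|\le C_d\sqrt{K\log N/N}.$$

*Step 3: sampling $\nu$.* Fix $f\in\mathcal G$ and $\epsilon\in(0,1]$. Apply (A.3) in $\mathbb R^{d+1}$ to the measure $P_f$ and the functions $(\theta,b)\mapsto\phi_{\theta,b}(x)$, for $x\in\mathbb B$. With $m=\lceil C_dK\epsilon^{-2}\log(K/\epsilon)\rceil$ samples, we obtain a network

$$\tilde f=\frac{2K}m\sum_{j=1}^m\phi_{\theta_j,b_j}\qquad\text{with}\qquad\big|\sqrt f-\sqrt{\tilde f}\big|\le\epsilon\ \text{ on }\mathbb B .$$

In particular, $\min_{\mathbb B}\tilde f\le1$. For $y\in\mathbb B$, a maximizer defining $f^\circ(y)$ satisfies $f\le2$, and one defining $\tilde f^\circ(y)$ satisfies $\tilde f\le3$. At either point, $|f-\tilde f|\le5\epsilon$. Hence $|f^\circ-\tilde f^\circ|\le5\epsilon$ on $\mathbb B$.

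Rounding each $(\theta_j,b_j)$ to an $\epsilon/K$-net changes $\tilde f$, and hence $\tilde f^\circ$, by at most $4\epsilon$. The uniform metric entropy of $\{f^\circ:f\in\mathcal G\}$ at scale $\epsilon$ is therefore at most $C_dK\epsilon^{-2}\log^2(K/\epsilon)$. Dudley's entropy bound and $K\le N$ give

$$\mathbb E\sup_{f\in\mathcal G}\big|\nu^{(N)}f^\circ-\nu f^\circ\big|\le\frac{C_d}{\sqrt N}\Big(1+\int_{N^{-1/2}}^1\frac{\sqrt K\log(K/\epsilon)}\epsilon\,d\epsilon\Big)\le C_d'\sqrt{K/N}\,\log^2N .$$

Adding the bound from Step 2 and the $O(N^{-1/2})$ error of the second moments completes the proof. ∎
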